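# THE VALUES OF PREDICTION GAMES

Claude

*Autonomous unpublished manuscript*

## I. INTRODUCTION

Let $W$ be a finite list of words in 0's and 1's. One player chooses an infinite binary sequence. The other reads it term by term and must eventually stop. He loses if the unread part begins with a word of $W$. Let $v(W)$ be the minimax probability that he loses. Blackwell [5] showed, by an argument he credits to Milnor, that $v(\{10\})=1/4$. Which numbers can $v(W)$ be, and can it be found from $W$?

Call a real number *tractable* if it can be computed to within $1/N$ in time polynomial in $N$. We shall prove that **the numbers $v(W)$ are exactly the tractable numbers in $[0,1]$**. Thus there are finite lists with values $1/\pi$, $\log 2$, and Euler's constant.

In Blackwell's general prediction game the predictor also selects one of finitely many actions, and the payoff is a function of this action and of the next $k$ terms. Suppose the payoffs are affine in parameters $t\in[0,1]^d$, with integer coefficients. We shall prove that **the possible value functions are exactly the Lipschitz functions computable to within $1/N$ in time polynomial in $N$**.

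Blackwell remarked on the lack of a systematic method for solving these games. Our results show that for each fixed $k$ there is a polynomial method of approximation, but that no algorithm decides from $W$ whether $v(W)=1/2$. Also, although the chooser always has a stationary good strategy [5], for some lists he has none which is a Markov chain of finite order. The words in our lists are very long, and these negative results say nothing about a single word or about any prescribed small $k$.

Earlier exact solutions concern special games. Dubins [7] and Isaacs and Karlin [11] solved the bomber-battleship game with a two-move lag, Ferguson [8] treated extensions of it, and Ling [12] found the value of every binary game with $k=2$. Goodson [9] computed near-optimal finite strategies for evasion with lags three and four. The subject is also treated in Matula's thesis [14], which I have not been able to consult. Our approximation method is an elementary discretization resembling that of Saint-Pierre [15]. The main contribution is its converse.

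For comparison, finite stochastic games with rational data have algebraic values [4], and every real algebraic number occurs [1]. With permanently hidden states, even approximation is impossible [13]. In a prediction game the whole past is visible. The closest model for our statement is the theorem of Hochman and Meyerovitch [10], which characterizes the entropies of multidimensional shifts of finite type by a computability condition.

The proof makes the chooser run a computation, stored in his conditional probabilities, which certifies that he is not claiming too much. The predictor checks it by linear tests. The difficulty is that an excessive claim gives the chooser a surplus with which to pay for small errors, and the computation is long enough for these to accumulate. We therefore need a computation that corrects its errors, even when the chooser mixes different computations.

We use alternation [6] and the familiar representation of a stack by a point of a Cantor set (see [16]). The enforcement of a quadratic inequality by a linear recursion is akin to [3]. The passage to payoffs 0 and 1 is a jointly controlled lottery [2].

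## II. DESCRIPTION OF THE GAMES

A *$k$-move game* over a finite alphabet consists of real functions $A_1,\dots,A_n$ on words of length $k$. They are the payoffs to the chooser, one for each action of the predictor. A strategy for the chooser is a distribution $P$ on infinite sequences. We write $P(s)$ for the probability of the initial segment $s$, and $P_s$ for the conditional distribution of what follows $s$. Square brackets after a measure denote integration.

Say that $P$ *holds the level* $\lambda$ if
$$\sum_{|x|=k}P(sx)A_j(x)\ge\lambda P(s)\qquad\text{for all } s,j. \tag{1}$$
If $P$ holds $\lambda$, so does every mixture of the $P_s$. Blackwell proved that a binary game has a value, that this is the greatest level held by any strategy, and that the good strategies are those which hold it [5, Section II]. For larger alphabets, used only as an intermediate step, we define the value as the supremum of the levels held.

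A function $f$ on $[0,1]^d$ is *tractable* if some algorithm, given $N$ and a point $t$ whose coordinates are multiples of $1/N$, finds a rational within $1/N$ of $f(t)$ in time polynomial in $N$.

**Lemma 1.** *A game with payoffs in $[0,1]$ and positive value has the same value as a binary game with the same actions. Each new payoff is either 0 or a copy of an old one, according to a rule depending only on $k$ and the alphabet.*

*Proof:* If there are $m$ letters, encode the $i$-th as $110^i10^{m+1-i}$. A code word contains 11 only at its beginning and ends in 0, so two occurrences of code words never overlap. On a binary word of length $(k+1)(m+4)$, pay the old payoff of the first $k$ code words occurring in it, or 0 if there are fewer than $k$.

Encoding a strategy preserves the level it holds. Indeed, the observed digits are determined by the letters whose code words have begun, and the payoff is that of the next $k$ letters.

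Conversely, let a binary strategy hold $\lambda>0$. After every history a code word occurs within the next $(k+1)(m+4)$ digits with probability at least $\lambda$, so almost surely infinitely many occur. Decode them in order. At the end of any one of them, the binary payoff is at most the old payoff of the next $k$ decoded letters. Hence the decoded sequence holds $\lambda$. ∎

## III. APPROXIMATION OF THE VALUE

**Theorem 1.** *If the payoffs of a binary game are affine functions of $t\in[0,1]^d$ with rational coefficients, its value $v(t)$ is Lipschitz and tractable.*

*Proof:* Changing every payoff by at most $\delta$ changes the value by at most $\delta$, so $v$ is Lipschitz. We may suppose all payoffs lie in $[0,1]$. Fix $t$.

Consider the grid of distributions on $\{0,1\}^k$ whose probabilities are multiples of $1/N$. It has at most $(N+1)^{2^k}$ points, and every distribution is within $\delta=2^k/N$ of it in the $\ell^1$ norm. Call a subset $T$ of the grid *closed* if for each $\mu\in T$ there are $\mu_0,\mu_1\in T$ with
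$$\sum_{a=0,1}\ \sum_{|s|=k-1}|\mu(as)-\mu(a)\mu_a(s)|\le3\delta. \tag{2}$$
Let $w$ be the maximum, over nonempty closed $T$, of $\min_{\mu\in T,\,j}\mu[A_j]$.

Take all grid points within $\delta$ of the distribution of the first $k$ digits of some good strategy. Since $P(as)=P(a)P_a(s)$, they form a closed set. (If $P(a)=0$, use $P$ for $P_a$.) Thus $w\ge v-\delta$.

Conversely, a closed set defines an automaton which, in state $\mu$, emits $a$ with probability $\mu(a)$ and moves to $\mu_a$. By (2) and induction on $i\le k$, the distribution of its next $i$ digits is within $3i\delta$ of the corresponding marginal of its current state. Thus $v\ge w-3k\delta$.

To compute $w$, try each of the numbers $\min_j\mu[A_j]$ as a threshold. Start with all grid points meeting the threshold, and repeatedly delete any point for which no pair satisfying (2) remains. What is left is the largest closed set meeting the threshold. For fixed $k$ this takes polynomial time. ∎

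## IV. A PROCEDURE FOR CHECKING A CLAIM

In Sections IV–VI we fix a tractable $f:[0,1]^d\to[0,1]$ with integer Lipschitz constant $\Lambda$ in the maximum norm. Put
$$B=6400,\qquad E=\{0,\dots,B-1\}^{d+1}.$$
Elements of $E$ are called *digits*. For $z=z_1\cdots z_n\in E^n$ put $[z]=\sum z_lB^{-l}$. For a vector in $\mathbb R^{d+1}$, the subscript $0$ denotes its first coordinate and $*$ the other $d$.

Let $\mathcal L$ consist of the nonempty words $z$ for which $[z]_0>\tilde f+(\Lambda+1)B^{-n}$, where $n=|z|$ and $\tilde f$ is the computed approximation to $f([z]_*)$ with $N=B^n$. Membership in $\mathcal L$ is decidable in time $2^{O(n)}$. No initial segment of a base $B$ expansion of $(f(t),t)$ belongs to $\mathcal L$, while
$$z\notin\mathcal L\quad\text{implies}\quad [z]_0\le f([z]_*)+(\Lambda+2)B^{-n}. \tag{3}$$

A *sweeping machine* has finitely many states, including $q_0$ and *caught*, and two stacks over a finite alphabet $\Gamma\supset E$. At each step a defender chooses a bit, and then a challenger chooses a bit. If stack 1 is nonempty, its top letter is popped and one letter is pushed on stack 2. If it is empty, the machine *turns*: stack 1 is replaced by stack 2, and stack 2 is cleared. The new state and the letter pushed depend on the old state, the top of stack 1, and the two bits.

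**Lemma 2.** *There is a sweeping machine with the following property. Start in $q_0$ with $z$ on stack 1, last digit on top, and stack 2 empty. Then the challenger can force the state* caught *if and only if $z\in\mathcal L$.*

*Proof:* By the theorem of Chandra, Kozen and Stockmeyer [6], every language decidable in time $2^{O(n)}$ is accepted by an alternating Turing machine in space $O(n)$. Enlarging the alphabet, we may confine it to the $n$ input cells, with at most two choices at each step.

Successive sweeps traverse this tape in alternate directions. Record the head position by a mark on the tape, and simulate one step in each pair of sweeps. The challenger makes the existential choices and the defender the universal ones. On acceptance enter *caught*. On rejection, or on empty input, sweep forever. ∎

We enlarge this machine to a *procedure* by adding a register $r\in\mathbb R^{d+1}$ and four states: *dictate*, *copy*, *compare* and *idle*. A step begins with a *report*
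$$a=(q,\gamma_1,\gamma_2,e).$$
Here $q$ is a state other than *caught*, and $\gamma_j\in\Gamma\cup\{\varnothing\}$ is the alleged top of stack $j$. The choice $e$ is a digit if $q$ is *dictate*, and a bit otherwise. Let $\mathcal A$ be the set of reports.

A die $c\in\{0,\dots,4\}$ is then thrown, and the following operations are prescribed. Anything not mentioned is unchanged. To *load* is to set $r=(f(t),t)$.

| Reported state | Die | Operations |
|---|---|---|
| any | 4 | Clear both stacks, load, go to *dictate*. |
| any | 3 | Pop $\gamma_j$ from stack $j$ for $j=1,2$, go to *idle*. |
| *dictate* | 0 | Push $e$ on stack 1, replace $r$ by $Br-e$. |
| *dictate* | 1 | Clear stack 2, go to $q_0$. |
| *dictate* | 2 | Clear stack 2, go to *copy*. |
| a machine state | 0, 1, 2 | Take a machine step with bits $e$ and $\min(c,1)$. |
| *copy* | 0, 1, 2 | If $\gamma_1\ne\varnothing$, pop it and push it on stack 2. Otherwise turn, load, go to *compare*. |
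| *compare* | 0, 1, 2 | If $\gamma_1\in E$, pop it and replace $r$ by $Br-\gamma_1$. Otherwise go to *idle*. |
| *idle* | 0, 1, 2 | None. |

A nonempty set of reports is *$c$-uniform* if all its members prescribe the same operations when the die shows $c$.

We now express these operations through expectations. Let $\hat\gamma$ be the unit vector of $\mathbb R^\Gamma$ belonging to $\gamma$, with $\hat\varnothing=0$, and let $\Delta$ be the convex hull of these vectors. Represent a stack, written top first, by the point of $\Delta$ given by
$$y(\varnothing)=0,\qquad y(\gamma u)=\tfrac13\bigl(2\hat\gamma+y(u)\bigr).$$
Each new stack $j$ comes from an old stack $i$, its *source*, by a map $y\mapsto my+b$. For clearing, keeping or moving, pushing $\gamma$, and popping $\gamma$, the pair $(m,b)$ is respectively
$$(0,0),\qquad(1,0),\qquad(\tfrac13,\tfrac23\hat\gamma),\qquad(3,-2\hat\gamma).$$

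Let $\Omega$ be the finite set of tuples $\omega=(a,X,R,Y_1,Z_1,Y_2,Z_2)$, where $a\in\mathcal A$, the variables $X,Z_1,Z_2$ are bits, $R\in\{0,1\}^{d+1}$, and $Y_1,Y_2$ are vertices of $\Delta$. With each $(a,c)$ associate the following *pairs* $(\varphi,\varphi^*)$ of functions on $\Omega$, vectors being read coordinatewise:
$$\begin{gathered}
(1,\,1),\qquad (1_{\{q=q'\}},\,1),\qquad (R,\,R^*),\\
(Y_j,\ mY_i+b),\qquad (Z_j,\ m^2Z_i+2m\langle b,Y_i\rangle+|b|^2).
\end{gathered} \tag{4}$$
Here $q'$ is the prescribed new state and $(i,m,b)$ describes the operation producing stack $j$. The function $R^*$ is $R$, $BR-e$, or $BR-\gamma_1$ according to the table, and is $(X,t)$ for loading.

Put $\Sigma=\Omega\times\{0,\dots,4\}$. For each $c$, each $c$-uniform $F$, and each of its pairs, form the two *tests*
$$h(\sigma,\sigma')=\pm1_F(a)\Bigl(5\cdot1_{\{\text{die of }\sigma\text{ is }c\}}\,\varphi(\omega')-\varphi^*(\omega)\Bigr), \tag{5}$$
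where $a,\omega$ belong to $\sigma\in\Sigma$ and $\omega'$ to $\sigma'\in\Sigma$. There are finitely many tests. The values of $9h$ are affine in $t$ with integer coefficients.

**Lemma 3.** *For each $t$ there is a random sequence over $\Sigma$ such that, given any initial segment, the next $X$ has mean $f(t)$ and every test of the next two letters has mean zero.*

*Proof:* Run the procedure from *idle*, with empty stacks, $r=0$, correct reports and a fair die. In *dictate*, choose the successive digits of a fixed expansion of $(f(t),t)$. Then $r$ stays in $[0,1]^{d+1}$, both there and in *compare*. The dictated word is never in $\mathcal L$, so the defender's bits can be chosen, as a function of the position, to avoid *caught*.

At each step, with stacks $u_1,u_2$, draw $X,R,Y_j,Z_j$ afresh with means $f(t)$, $r$, $y(u_j)$, $|y(u_j)|^2$. The past letters determine the position and the next report. Given the past and the die, the mean of $\varphi(\omega')$ equals that of $\varphi^*(\omega)$ for every pair in (4). Hence (5) has mean zero. ∎

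## V. STABILITY OF THE PROCEDURE

We show next that if (4) is nearly obeyed, the mean of $X$ can exceed $f(t)$ only by a constant multiple of the error. We allow measures of total mass less than one. The missing mass will represent a chooser who is out of step.

All constants, including those in $O(\cdot)$, depend only on the procedure. In particular they do not depend on $t$, on the length of a stack, or on $\tau,\eta_0,\mathcal S$ below. We write $|\nu|$ for the mass of $\nu$, and $\nu(F)$ for the mass of the event $a\in F$.

**Theorem 2.** *There is a constant $C$ with the following property. Let $t\in[0,1]^d$, $\eta_0>0$, and $0<\tau\le1/|\mathcal A|$. Let $\mathcal S$ be a set of measures on $\Omega$ of mass at most one, and put*
$$\eta(\nu)=\max\bigl(\eta_0,\ \tau(1-|\nu|)\bigr).$$
*Suppose that for each $\nu\in\mathcal S$, each $c$, and each $c$-uniform $F$ there is a successor $\nu'\in\mathcal S$ such that*
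$$\bigl|\nu(F)\,\nu'[\varphi]-\nu[1_F\varphi^*]\bigr|\le\eta(\nu) \tag{6}$$
*for all the associated pairs. Then $\nu[X-f(t)]\le C\eta(\nu)$ for every $\nu\in\mathcal S$.*

The proof occupies this section. The pair $(1,1)$ gives $\nu(F)(1-|\nu'|)\le\eta(\nu)$. Since $|\mathcal A|\ge16$, it follows that
$$\eta(\nu')\le\max\bigl(\eta_0,\eta(\nu)/4\bigr)\quad\text{if }\nu(F)\ge\tfrac14, \tag{7}$$
and, for any disjoint collection of $c$-uniform sets,
$$\sum_F\nu(F)\,\eta(\nu'_F)\le2\eta(\nu). \tag{8}$$

To measure the distance of stack $j$ from a point $y$, we use the function
$$\ell_j(y)=Z_j-2\langle y,Y_j\rangle+|y|^2$$
on $\Omega$. Substitution from (4) and (6) gives, for $y\in\Delta$,
$$\nu(F)\,\nu'[\ell_j(my+b)]=m^2\,\nu[1_F\ell_i(y)]+O(\eta(\nu)). \tag{9}$$
The face 3 of the die makes this measure of distance almost nonnegative, separately on each report.

**Lemma 4.** *For $\nu\in\mathcal S$, every report $a$ and every stack $u$,*
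$$9\,\nu[1_a\ell_j(y(u))]\ge\nu(a)\,1_{\{\gamma_j\ne\operatorname{top}u\}}-O(\eta(\nu)).$$

*Proof:* Let $\delta\ge0$ be least such that $\nu[\ell_j(y)]\ge-\delta\eta(\nu)$ for all $\nu\in\mathcal S$, both $j$, and all $y\in\Delta$. It is finite because $\eta(\nu)\ge\eta_0$. If $\nu\ne0$, the point $\bar y=\nu[Y_j]/|\nu|$ lies in $\Delta$. For any $y'\in\mathbb R^\Gamma$ we therefore have
$$\nu[\ell_j(y')]=|\nu|\,|y'-\bar y|^2+\nu[\ell_j(\bar y)]\ge|\nu|\operatorname{dist}(y',\Delta)^2-\delta\eta(\nu).$$
The resulting inequality also holds for $\nu=0$.

Apply it to the successor $\nu'_a$ for $F=\{a\}$ and $c=3$. By (9), for $y\in\Delta$,
$$9\,\nu[1_a\ell_j(y)]\ge\nu(a)\operatorname{dist}(3y-2\hat\gamma_j,\Delta)^2-\delta\,\nu(a)\eta(\nu'_a)-O(\eta(\nu)). \tag{10}$$
Sum over $a$ and use (8). This gives $9\delta\le2\delta+O(1)$, so $\delta=O(1)$.

Now let $y=y(u)$ and suppose $\gamma_j$ is not the top of $u$. Then $3y-2\hat\gamma_j$ has a coordinate at least 2 if $u$ is nonempty, and a coordinate $-2$ if $u$ is empty. Its distance from $\Delta$ is at least one. The lemma follows from (10) and (8). ∎

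Relative to a configuration $(q,u_1,u_2)$, define the *deviations*
$$D_0=1-\nu(\text{reported state is }q),\qquad D_j=\nu[\ell_j(y(u_j))]+C_0\eta(\nu).$$
Call a report *truthful* if it gives $q$ and the top of $u_1$ correctly. By Lemma 4 we can fix $C_0$ so that, for every set $F$ of reports,
$$D_j\ge0,\qquad \nu[1_F\ell_j(y(u_j))]\le D_j,\qquad 1-\nu(\text{truthful})\le D_0+9D_1. \tag{11}$$

Suppose that $c\le2$ and $F$ is a $c$-uniform set of truthful reports, or that $c=4$ and $F=\mathcal A$. The procedure then determines a new configuration. By (6), (8) and (9), the deviations of $\nu'$ from it satisfy
$$\nu(F)D_0'\le\eta(\nu),\qquad \nu(F)D_j'\le m^2\nu[1_F\ell_i(y(u_i))]+C_1\eta(\nu) \tag{12}$$
for a constant $C_1\ge1$.

For $z\in E^n$, consider the state *dictate* with $z$ on stack 1, last digit on top, and put
$$\epsilon(\nu,z)=D_0+D_1+C_2\eta(\nu),\qquad C_2=|E|(1+C_1).$$
In the next lemma it is essential that the number 40 does not depend on the machine or on its running time.

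**Lemma 5.** *There is a constant $C_3$ such that, if $z\in E^n$ and $\epsilon(\nu,z)\le40^{-2n-3}$ for some $\nu\in\mathcal S$, then*
$$[z]_0\le f(t)+C_3(B^{-n}+\eta_0). \tag{13}$$

*Proof:* Write $\epsilon=\epsilon(\nu,z)$. We follow two runs of the procedure. The first begins with die 1 and enters the machine. The second begins with die 2 and ends after $n$ pops in *compare*. All later dice are 0 or 1.

At each step we replace the measure by a successor. In a machine state, $F$ is the heavier of the two sets of truthful reports with $e=0$ and $e=1$. Elsewhere $F$ consists of all truthful reports.

We claim that truthful reports always have mass at least $1/2$. This holds initially by (11). As long as it has held, we have $\nu(F)\ge1/4$, so $\eta$ has not increased and $C_1\eta\le\epsilon$. By (11) and (12),
$$D_0'\le4\epsilon,\qquad D_j'\le36D_i+4\epsilon,$$
and $D_j'\le4\epsilon$ whenever stack $j$ is cleared. A sweep takes $n+1$ steps. Tracing either stack back through its sources, we therefore reach a clearing or the initial stack 1 within $2n+2$ steps. Hence after each step all deviations are at most $40^{2n+2}\epsilon\le1/40$. By (11) the claim persists.

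If $z\in\mathcal L$, choose the dice of the first run by the challenger's winning strategy. The run reaches *caught*, where $D_0=1$ because no report names that state. This is a contradiction, so $z\notin\mathcal L$.

In the second run $\nu(F)\ge1/2$ throughout. After $l$ steps $\eta\le\eta_0+4^{-l}\epsilon$, by (7). Stack 2 is cleared at the first step, and during copying (12) gives
$$D_2'\le\tfrac29D_2+2C_1\eta.$$
Since $2/9<1/4$, we have $D_2=O(\eta_0+4^{-l}\epsilon)$ for $1\le l\le n+1$.

Put $\xi=\eta_0+B^{-n}$, and note that $4^{-n}\epsilon\le B^{-n}$. Let $\nu_l$ be the measure after $l$ pops in *compare*. For $\nu_0$, the quantities $D_0,D_1,\eta$ are all $O(\xi)$, and loading gives $\nu_0[R_*]=t+O(\xi)$. Stack 1 now holds $z$ with its first digit on top.

By (12), the deviations $D_0,D_1$ of $\nu_l$ are $O(40^l\xi)$. So (6) and (11) give
$$\nu_{l+1}[R]=B\,\nu_l[R]-z_{l+1}+O(40^l\xi).$$
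Divide by $B^{l+1}$ and sum over $0\le l<n$. Since $40<B$, we obtain $\nu_0[R]=[z]+O(\xi)$, and thus $t=[z]_*+O(\xi)$. Now (3) and the Lipschitz condition give (13). ∎

*Proof of Theorem 2:* Call $z$ *plausible* if it satisfies (13). For $z\in E^n$ put
$$H(\nu,z)=[z]_0+B^{-n}\nu[R_0]-f(t)-C_3\eta_0.$$
Consider the words which are empty or are obtained by adding one digit to a plausible word. For these, $H(\nu,z)\le(C_3+1)B^{1-n}$. As $\epsilon(\nu,z)\ge\eta_0$, there is a least finite $S\ge0$ such that
$$H(\nu,z)\le S\,4^{-n}\epsilon(\nu,z) \tag{14}$$
for all these words and all $\nu\in\mathcal S$. We show that $S=O(1)$.

If such a word is not plausible, Lemma 5 gives $\epsilon(\nu,z)>40^{-3}1600^{-n}$. Since $B=4\cdot1600$, it follows that $H(\nu,z)\le O(4^{-n}\epsilon(\nu,z))$.

If it is plausible, let $F_e$ be the set of truthful reports with digit $e$, let $F=\bigcup_eF_e$, and let $\nu_e$ be the successor for $F_e$ and die 0. By (6),
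$$\begin{aligned}
H(\nu,z)-\sum_e\nu(F_e)H(\nu_e,ze)
={}&(1-\nu(F))\bigl([z]_0-f(t)-C_3\eta_0\bigr)\\
&+B^{-n}\nu[1_{F^c}R_0]+O(B^{-n}\eta(\nu)).
\end{aligned}$$
By plausibility and (11), the right side is at most $O(B^{-n}\epsilon(\nu,z))$. Also, by (8), (11) and (12),
$$\sum_e\nu(F_e)\,\epsilon(\nu_e,ze)\le\tfrac19D_1+3C_2\eta(\nu)\le3\epsilon(\nu,z).$$
Applying (14) to the words $ze$, we get $H(\nu,z)\le(\tfrac34S+O(1))4^{-n}\epsilon(\nu,z)$. The two cases together give $S\le\frac34S+O(1)$, so $S=O(1)$.

Finally, take any $\nu\in\mathcal S$ and its successor $\nu'$ for $F=\mathcal A$ and die 4. Then $|\nu|\,\epsilon(\nu',\varnothing)=O(\eta(\nu))$ by (8) and (12), while (6) gives
$$|\nu|\,H(\nu',\varnothing)=\nu[X-f(t)]+O(\eta(\nu)).$$
The theorem follows from (14). ∎

## VI. THE CLOCK GAME

We now construct a game with one action, in which the predictor selects a test by his time of stopping. Let $0<\kappa\le1/2$ and $\kappa\le\beta\le1-\kappa$, and let $K,L,M$ be positive integers. For each test $h$ put
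$$g_h(\sigma,\sigma')=\beta+\frac{X(\sigma)+L\,h(\sigma,\sigma')}{K}.$$
We take $K$ so large in terms of $L$ and $\kappa$ that $K\kappa\ge L$ and all $g_h$ lie in $[0,1]$, for all $t$ and $\beta$.

Define functions $G_1,\dots,G_n$ of $(\sigma,\sigma',U)$, with $U\in\{0,\dots,J-1\}$, in one of two ways.

* In the *plain* version, $J=1$ and the $G_j$ are the $g_h$.
* In the *lottery* version, $t$ and $\beta$ are rational and $J$ is a common denominator of all values of the $g_h$. For each $h$ and each $0\le i<J$, we take the indicator that the residue of $U+i$ modulo $J$ is less than $Jg_h(\sigma,\sigma')$.

In both versions each $g_h$ is an average of some of the $G_j$, and the average of each $G_j$ over $U$ is some $g_h$.

The alphabet of the *clock game* consists of *data letters* $(\sigma,U)$ and clock symbols $1,\dots,N$, where $N=nM$. A *block* is the word $1\,2\cdots N$ followed by a data letter. Assign an index $j(i)\in\{1,\dots,n\}$ to each clock symbol $i$, using every index $M$ times. The payoff depends on the next $2N+3$ letters.

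* If they begin with $i,i+1,\dots,N,(\sigma,U)$, followed by a block with data $(\sigma',U')$, it is $G_{j(i)}(\sigma,\sigma',U)$.
* If they consist of a data letter and then two blocks, with data $(\sigma,U)$ and $(\sigma',U')$, it is $G_1(\sigma,\sigma',U)$.
* Otherwise it is 0.

**Theorem 3.** *There is a multiple $L$ of 9 with the following property. For each $\kappa$ and each sufficiently large $K$ there is an $M$ such that, for all admissible $t$ and $\beta$, either version of the clock game has value $\beta+f(t)/K$.*

*Proof:* Place the letters of Lemma 3 in successive blocks, with independent uniform $U$'s. After every history the expected payoff is $\beta+f(t)/K$, so this level is held.

For the converse, put $\tau=\min(\kappa/2,1/|\mathcal A|)$ and take $M\ge K/\tau$. Suppose that the set $\mathcal P$ of strategies holding $\lambda=\beta+v/K$ is nonempty, where $v\ge f(t)$. We must show that $v=f(t)$.

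For $P\in\mathcal P$, let $\nu(\omega)$ be the probability that the sequence begins with a block containing $\omega$. Let $\mu(\sigma,\sigma')$ be the probability that it begins with two blocks containing $\sigma$ and $\sigma'$. Put
$$\rho(P)=|\nu|-|\mu|+\max_h|\mu[h]|.$$

Let $p_i=P(1\,2\cdots i)$, with $p_0=1$. Let $I_j$ be the integral of $G_j$ over the event that the sequence begins with two blocks. Condition (1) at the history $1\,2\cdots(i-1)$ gives
$$\lambda p_{i-1}\le I_{j(i)}+(p_{i-1}-p_i).$$
We have $p_{i-1}\ge|\nu|$, and the differences $p_{i-1}-p_i$ have sum at most $1-|\nu|$. Choosing the smallest difference among the $M$ symbols assigned to $j$ gives $I_j\ge\lambda|\nu|-(1-|\nu|)/M$. By averaging, $\mu[g_h]$ has the same lower bound. Hence
$$K\lambda(|\nu|-|\mu|)-L\mu[h]\le\mu[X-v]+\tau(1-|\nu|).$$
The tests occur with both signs, $K\lambda\ge L$, and $\mu[X-f(t)]\le\nu[X-f(t)]+\rho(P)$. Therefore
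$$(L-1)\rho(P)+(v-f(t))|\mu|\le\nu[X-f(t)]+\tau(1-|\nu|). \tag{15}$$

Next we find successors. Given a $c$-uniform $F$, let $p$ be the probability that the sequence begins with a block having report in $F$ and die $c$. Let $P'$ be the distribution of the remainder given this event, or $P'=P$ if $p=0$. Then $P'\in\mathcal P$. If $\nu'$ is its measure, the tests (5) give
$$5p\,\nu'[\varphi]=\nu[1_F\varphi^*]+O(\rho(P)).$$
The pair $(1,1)$, together with $p(1-|\nu'|)\le|\nu|-|\mu|$, shows that $5p=\nu(F)+O(\rho(P))$. Consequently
$$\bigl|\nu(F)\nu'[\varphi]-\nu[1_F\varphi^*]\bigr|\le C'\rho(P). \tag{16}$$
Here $C'\ge1$, like $C$, depends only on the procedure, and not on $J,K,L,M$. We choose $L\ge1+2C'(C+1)$, divisible by 9.

Call $\eta_0>0$ *adequate* if $C'\rho(P)\le\max(\eta_0,\tau(1-|\nu|))$ for all $P\in\mathcal P$. Large numbers are adequate, since $\rho$ is bounded. If $\eta_0$ is adequate, (16) shows that Theorem 2 applies to the measures $\nu$ arising from $\mathcal P$. Then (15) gives
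$$(L-1)\rho(P)+(v-f(t))|\mu|\le(C+1)\eta(\nu).$$
In particular $C'\rho(P)\le\eta(\nu)/2$, so $\eta_0/2$ is adequate. Repeating this and letting $\eta_0\to0$, we obtain for every $P\in\mathcal P$
$$C'\rho(P)\le\tau(1-|\nu|),\qquad(v-f(t))|\mu|\le(C+1)\tau(1-|\nu|). \tag{17}$$

It remains to make $|\nu|$ approach one. A positive payoff requires the first data letter to be followed by a block, so under any $P\in\mathcal P$ this has probability at least $\lambda\ge\kappa$. Conditioning on a suitable initial segment ending at the first data letter, we find a member of $\mathcal P$ with $|\nu|\ge\kappa$.

Take its successor for $F=\mathcal A$ and die 4. By (16) and (17),
$$|\nu|(1-|\nu'|)\le\tau(1-|\nu|),$$
so $1-|\nu'|\le\frac12(1-|\nu|)$. Iteration makes $|\nu|\to1$. The first inequality of (17) then gives $|\mu|\to1$, and the second gives $v=f(t)$. ∎

## VII. THE POSSIBLE VALUES

We shall twice use the following functions. Let $a_0,a_1,\dots\in[0,1]$, where $a_n$ is computable to within $1/N$ in time polynomial in $2^n$ and $N$. Put
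$$f(0)=0,\qquad f(2^{-n})=2^{-n}a_n, \tag{18}$$
and interpolate linearly. Then $f$ has Lipschitz constant 2. It is tractable, since its value at a positive multiple of $1/N$ involves only two indices $n$, both with $2^n\le2N$.

**Theorem 4.** *A real number is $v(W)$ for some finite list $W$ of binary words if and only if it is tractable and lies in $[0,1]$.*

*Proof:* Necessity follows from Theorem 1. The empty list has value 0, and the list $\{0,1\}$ has value 1.

Let $0<\alpha<1$ be tractable. In time $2^{O(n)}$ we can compute an integer $m_n$ with $0\le4^n\alpha-m_n\le2$. Use (18) with $a_n=(4^n\alpha-m_n)/2$, and put $\kappa=\frac12\min(\alpha,1-\alpha)$. For large $n$, Theorem 3 applies with
$$t=2^{-n},\qquad\beta=4^{-n}m_n,\qquad K=2^{n-1}.$$
The lottery version then has value $\beta+f(t)/K=\alpha$. Lemma 1 converts it to a binary game with one action and payoffs 0 and 1. Let $W$ consist of the words with payoff 1. ∎

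**Theorem 5.** *A function $f:[0,1]^d\to\mathbb R$ is the value function of a binary game whose payoffs are affine in $t$ with integer coefficients if and only if it is Lipschitz and tractable. The game can always be taken to have one action.*

*Proof:* Necessity is Theorem 1. For sufficiency, write $f=K_1f_1-K_2$ with positive integers $K_1,K_2$ and $0\le f_1\le1$. Take the plain clock game for $f_1$, with $\beta=\kappa=1/2$ and $K$ even, and apply Lemma 1.

Replace each payoff $x$ by $Kx-K/2$. The value becomes $f_1(t)$, and each payoff is either $-K/2$ or a value of some $X+Lh$. These are affine in $t$ with integer coefficients. Now multiply by $K_1$ and subtract $K_2$. ∎

**Corollary 1.** *No algorithm decides, given a finite list $W$, whether $v(W)=1/2$. There is also a fixed one-parameter family as in Theorem 5 for which no algorithm decides, given a rational $t$, whether the value is zero.*

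*Proof:* In (18) let $a_n=2^{-T}$ if the $n$-th Turing machine halts after $T$ steps, and $a_n=0$ if it never halts. Simulating $O(\log N)$ steps computes $a_n$ to within $1/N$. Thus $f$ is Lipschitz and tractable, and $f(2^{-n})=0$ exactly when the $n$-th machine does not halt. Theorem 5 gives the second assertion.

For the first, fix $K,L,M$ for this $f$, with $\beta=\kappa=1/2$. The list obtained from the lottery version at $t=2^{-n}$ is computable from $n$, and its value is $1/2+f(2^{-n})/K$. ∎

**Corollary 2.** *There is a finite list for which no good strategy of the chooser is a time-homogeneous Markov chain of finite order.*

*Proof:* Take a list with value $1/\pi$. A chain of a given order, together with its initial distribution, is specified by finitely many conditional probabilities. Which of its states can be reached depends only on which of these probabilities are 0 or 1. At each reachable state, (1) is a polynomial inequality with integer coefficients.

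By Tarski's elimination of quantifiers [17], the supremum of the levels held by chains of that order is algebraic. If one of them were good, this supremum would be $1/\pi$. ∎

## REFERENCES

[1] A. Asadi and K. Chatterjee, "Values of Absorbing Recursive Games Express All Real Algebraic Numbers," arXiv:2609.11583, 2026.

[2] R. J. Aumann and M. Maschler, with R. E. Stearns, *Repeated Games with Incomplete Information*, MIT Press, 1995.

[3] A. Ben-Tal and A. Nemirovski, "On Polyhedral Approximations of the Second-Order Cone," *Math. Oper. Res.* 26 (2001), 193–205.

[4] T. Bewley and E. Kohlberg, "The Asymptotic Theory of Stochastic Games," *Math. Oper. Res.* 1 (1976), 197–208.

[5] D. Blackwell, *The Prediction of Sequences*, The RAND Corporation, Research Memorandum RM-1570, 1955.

[6] A. K. Chandra, D. C. Kozen and L. J. Stockmeyer, "Alternation," *J. ACM* 28 (1981), 114–133.

[7] L. E. Dubins, "A Discrete Evasion Game," Tech. Note No. 2, Institute for Air Weapons Research, University of Chicago, 1953.

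[8] T. S. Ferguson, "On Discrete Evasion Games with a Two-Move Information Lag," *Proc. Fifth Berkeley Symp. Math. Statist. Probab.*, Vol. 1, 1967.

[9] S. W. Goodson, *Near-Optimal Finite Solutions to the Three and Four Step Discrete Evasion Games*, Master's thesis, Naval Postgraduate School, 1983.

[10] M. Hochman and T. Meyerovitch, "A Characterization of the Entropies of Multidimensional Shifts of Finite Type," *Ann. of Math.* 171 (2010), 2011–2038.

[11] R. Isaacs and S. Karlin, *A Game of Aiming and Evasion*, The RAND Corporation, Research Memorandum RM-1316, 1954.

[12] K. Ling, "On Two-Move Prediction Games," *Ann. Statist.* 2 (1974), 988–999.

[13] O. Madani, S. Hanks and A. Condon, "On the Undecidability of Probabilistic Planning and Related Stochastic Optimization Problems," *Artificial Intelligence* 147 (2003), 5–34.

[14] D. W. Matula, *Games of Sequence Prediction*, Ph.D. thesis, University of California, Berkeley, 1966.

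[15] P. Saint-Pierre, "Approximation of the Viability Kernel," *Appl. Math. Optim.* 29 (1994), 187–209.

[16] H. T. Siegelmann and E. D. Sontag, "On the Computational Power of Neural Nets," *J. Comput. System Sci.* 50 (1995), 132–150.

[17] A. Tarski, *A Decision Method for Elementary Algebra and Geometry*, 2nd ed., University of California Press, 1951.
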